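\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short convergence proof for a self-adaptive gradient algorithm in quasiconvex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For minimizing a smooth function on a possibly unbounded closed convex set, Thang and Hai proposed a gradient projection algorithm that adapts its step size without a line-search. They showed that its limit points are stationary, and that the whole sequence converges when the objective is quasiconvex or pseudoconvex. We give a short proof of this theorem under the same assumptions. Convergence of the iterates is read off from a single nonincreasing quantity. The proof needs no infinite series, no quasi-Fej\'er lemma and no descent lemma, and it does not use the theorem that pseudoconvex functions are quasiconvex.

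\medskip
\noindent\textbf{Keywords} gradient projection $\cdot$ quasiconvex functions $\cdot$ pseudoconvex functions $\cdot$ self-adaptive step sizes

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C25 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

Gradient projection is one of the basic methods of smooth constrained optimization. Under the usual step-size rules its limit points are stationary. It takes more work to show that the whole sequence converges, especially when the feasible set is unbounded and the objective is not convex.

For convex objectives, the standard tool is quasi-Fej\'er convergence, in which the squared distance to a reference point may grow by summable errors (see \cite{BGIS}, Burachik et al., 1995). Quasiconvex objectives with Armijo-type steps were treated in \cite{KM} (Kiwiel and Murty, 1996) without constraints, and in \cite{WX} (Wang and Xiu, 2000) and \cite{BL} (Bello Cruz and Lucambio P\'erez, 2010) with constraints. Inexact projections are allowed in \cite{AFP} (Aguiar et al., 2021).

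Rules that replace the line-search by one descent test per iteration were studied in \cite{Konnov} (Konnov, 2018) under a coercivity condition. Algorithm GDA of \cite{TH} (Thang and Hai, 2022) is of this type, and a modification with eventually nondecreasing steps appears in \cite{HHL} (Hoai et al., 2026). The main result of \cite{TH}, its Theorem~1, establishes the convergence of GDA without any boundedness assumption. Its proof starts from the descent lemma, shows that two series converge, and applies a lemma on perturbed monotone sequences to the points of an auxiliary set. The pseudoconvex case then rests on Mangasarian's theorem that pseudoconvexity implies quasiconvexity \cite{Mangasarian}. The analysis of constant steps in \cite[Section~3.1]{AFP} follows the same plan.

In this note we prove the theorem of Thang and Hai with three simplifications.
\begin{itemize}
\item The mean value theorem is enough to show that the step size eventually stops changing.
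\item From then on, a squared distance plus a multiple of the objective value is nonincreasing. Nothing has to be summed, and the lemma on perturbed sequences is no longer needed.
\item The objective values decrease strictly, so generalized convexity is applied only to pairs of points with different values. For such pairs, the inequality we need is immediate from either definition, and Mangasarian's theorem drops out.
\end{itemize}

Our contribution is the shorter argument, and we claim no priority for its ingredients. The stabilization of the step size is the first step of \cite{TH} as well. One-step estimates like \eqref{e3} below occur in \cite[Lemmas~7 and~20]{AFP}, where they serve to verify the quasi-Fej\'er property. As we recall, the idea of offsetting the growth of the distance against the decrease of the objective is already in \cite{KM,WX}. Combining the two in one potential is also a familiar device in convex optimization \cite{BG}. Our line-by-line comparison is with \cite{TH} and \cite{AFP}; we have not checked the proofs in \cite{KM,WX,BL,HHL}, which concern other step-size rules.

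Section~2 states the problem and proves the two elementary facts that we use. Section~3 contains the algorithm, the theorem and its proof. Section~4 gives two examples that explain the form of the proof, and Section~5 concludes.

\section{Preliminaries}

Let $C\subset\mathbb R^m$ be nonempty, closed and convex. Let $f$ be differentiable on an open set containing $C$, with $\nabla f$ Lipschitz continuous on $C$ with a constant $L>0$. As in \cite{TH}, we suppose that the problem
\begin{equation}\label{OP}
\min_{x\in C} f(x) \tag{OP}
\end{equation}
has a solution, and we fix one, denoted by $x^*$. A point $\bar x\in C$ is \emph{stationary} if $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in C$. We write $P_C(u)$ for the point of $C$ nearest to $u$.

Both propositions below are classical (see \cite{BC,Mangasarian}). We include their proofs to keep the argument self-contained.

\begin{proposition}\label{p1}
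If $p=P_C(u)$, then $\langle u-p,z-p\rangle\le0$ for all $z\in C$.
\end{proposition}

\begin{proof}
On $[0,1]$, the function $t\mapsto\|p+t(z-p)-u\|^2$ is smallest at $t=0$. Hence its derivative there, $2\langle p-u,z-p\rangle$, is nonnegative.
\end{proof}

\begin{definition}
The function $f$ is called
\begin{itemize}
\item \emph{quasiconvex} on $C$ if $f(x+t(z-x))\le\max\{f(x),f(z)\}$ for all $x,z\in C$ and $t\in[0,1]$;
\item \emph{pseudoconvex} on $C$ if $\langle\nabla f(x),z-x\rangle\ge0$ implies $f(z)\ge f(x)$ for all $x,z\in C$.
\end{itemize}
\end{definition}

In particular, a stationary point of a pseudoconvex function solves \eqref{OP} by definition.

\begin{proposition}\label{p2}
Let $f$ be quasiconvex or pseudoconvex on $C$. If $x,z\in C$ and $f(z)<f(x)$, then $\langle\nabla f(x),z-x\rangle\le0$.
\end{proposition}

\begin{proof}
If $f$ is pseudoconvex, take the contrapositive of the definition. If $f$ is quasiconvex, divide $f(x+t(z-x))-f(x)\le0$ by $t$ and let $t\downarrow0$.
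\end{proof}

\section{Main results}

\begin{algorithm}[Algorithm GDA, \cite{TH}]\mbox{}\\
\textbf{Step 0.} Take $x^0\in C$, $\lambda_0>0$ and $\sigma,\kappa\in(0,1)$, and start with $k=0$.\\
\textbf{Step 1.} Compute
\[
x^{k+1}=P_C\big(x^k-\lambda_k\nabla f(x^k)\big),\qquad
d_k=\langle\nabla f(x^k),x^k-x^{k+1}\rangle .
\]
If the \emph{test} $f(x^k)-f(x^{k+1})\ge\sigma d_k$ is passed, put $\lambda_{k+1}=\lambda_k$. Otherwise put $\lambda_{k+1}=\kappa\lambda_k$.\\
\textbf{Step 2.} Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to Step~1.
\end{algorithm}

For this iteration, Proposition~\ref{p1} reads
\begin{equation}\label{e1}
\langle x^k-x^{k+1},z-x^{k+1}\rangle\le\lambda_k\langle\nabla f(x^k),z-x^{k+1}\rangle
\qquad\forall z\in C.
\end{equation}

\begin{remark}
When the algorithm stops, the left-hand side of \eqref{e1} is zero. The last iterate is therefore stationary, and it is a solution if $f$ is pseudoconvex. As in \cite{TH}, it remains to consider an infinite run, in which $x^{k+1}\ne x^k$ for every $k$.
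\end{remark}

\begin{theorem}[Thang and Hai \cite{TH}]\label{t1}
Let $\{x^k\}$ be generated by Algorithm GDA. Then $\{f(x^k)\}$ converges, and every limit point of $\{x^k\}$ is stationary. In addition,
\begin{itemize}
\item for $f$ quasiconvex on $C$, the iterates converge to a stationary point;
\item for $f$ pseudoconvex on $C$, the iterates converge to a solution of \eqref{OP}.
\end{itemize}
\end{theorem}

\begin{proof}
The choice $z=x^k$ in \eqref{e1} gives $0<\|x^k-x^{k+1}\|^2\le\lambda_kd_k$. By the mean value theorem, for some $\xi$ on the segment from $x^k$ to $x^{k+1}$,
\begin{equation}\label{e2}
f(x^k)-f(x^{k+1})=\langle\nabla f(\xi),x^k-x^{k+1}\rangle
\ge d_k-L\|x^k-x^{k+1}\|^2\ge(1-L\lambda_k)d_k .
\end{equation}
So the test is passed whenever $\lambda_k\le(1-\sigma)/L$. Each failure multiplies the step size by $\kappa$, hence there are only finitely many failures. Discarding finitely many iterates, we may assume that $\lambda_k=\lambda$ and $f(x^k)-f(x^{k+1})\ge\sigma d_k>0$ for all $k$.

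Thus $f(x^k)$ decreases strictly to a limit $\ell\ge f(x^*)$. Consequently $d_k\to0$, and so $x^k-x^{k+1}\to0$. Along a subsequence converging to a point $\bar x$, which lies in $C$, inequality \eqref{e1} becomes $0\le\lambda\langle\nabla f(\bar x),z-\bar x\rangle$ in the limit. Every limit point is therefore stationary.

Now let $f$ be quasiconvex or pseudoconvex. For $z\in C$ with $f(z)\le\ell$, put
\[
E_k(z):=\|x^k-z\|^2+\frac{2\lambda}{\sigma}\big(f(x^k)-\ell\big)\ \ge\ \|x^k-z\|^2 .
\]
This quantity is nonincreasing in $k$:
\begin{equation}\label{e3}
E_{k+1}(z)-E_k(z)\le2\langle x^k-x^{k+1},z-x^{k+1}\rangle-2\lambda d_k
\le2\lambda\langle\nabla f(x^k),z-x^k\rangle\le0 .
\end{equation}
The first inequality combines the test with $\|b\|^2-\|a-b\|^2\le2\langle a,b\rangle$, where $a=x^k-x^{k+1}$ and $b=z-x^{k+1}$. The second is \eqref{e1}. The third is Proposition~\ref{p2}, since $f(z)\le\ell<f(x^k)$.

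Taking $z=x^*$ shows that $\{x^k\}$ is bounded. It thus has a limit point $\bar x\in C$, and $f(\bar x)=\ell$ by continuity. Now take $z=\bar x$. The nonincreasing sequence $E_k(\bar x)$ tends to zero along a subsequence, so $\|x^k-\bar x\|^2\le E_k(\bar x)\to0$. The limit $\bar x$ is stationary, and hence a solution if $f$ is pseudoconvex.
\end{proof}

The proof of the theorem is complete. We next recover the two consequences drawn in \cite{TH}.

\begin{remark}
Theorem~\ref{t1} covers every constant step size $\lambda\in(0,2/L)$, that is, Algorithm GD of \cite{TH}. Indeed, if the mean value theorem is replaced by
\[
f(x^k)-f(x^{k+1})=\int_0^1\big\langle\nabla f\big(x^k+t(x^{k+1}-x^k)\big),x^k-x^{k+1}\big\rangle\,dt,
\]
then \eqref{e2} holds with $L/2$ in place of $L$. With $\lambda_0=\lambda$ and $\sigma=1-L\lambda/2$, Algorithm GDA therefore never changes its step size.
\end{remark}

The rate $O(1/k)$ for convex $f$ is proved in \cite{TH} for $C=\mathbb R^m$ by a separate recursion. The usual telescoping argument (cf.\ \cite{AFP,BG}) yields it from \eqref{e3} for every $C$.

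\begin{corollary}
Let $f$ be convex on $C$, and let $k_1$ be an index from which on the test is always passed. Then
\[
f(x^k)-f(x^*)\le\frac1{k-k_1+1}\left(\frac{\|x^{k_1}-x^*\|^2}{2\lambda_{k_1}}+\frac{f(x^{k_1})-f(x^*)}{\sigma}\right)
\qquad\forall k\ge k_1 .
\]
\end{corollary}

\begin{proof}
For $k_1\le j\le k$, convexity and monotonicity of the values give
\[
\langle\nabla f(x^j),x^*-x^j\rangle\le f(x^*)-f(x^j)\le f(x^*)-f(x^k).
\]
Adding \eqref{e3} with $z=x^*$ over these indices, we get $2\lambda_{k_1}(k-k_1+1)\big(f(x^k)-f(x^*)\big)\le E_{k_1}(x^*)$. The claim follows because $\ell\ge f(x^*)$.
\end{proof}

\section{Examples}

The following examples show why two further shortcuts are not available. They are not used in the proof.

\begin{example}
The objective term in $E_k$ cannot be omitted. Let $C=\mathbb R$, and let $f(x)=9x^2$ for $x\ge0$ and $f(x)=5x^2$ for $x<0$. This function is convex, its derivative is Lipschitz continuous, and $x^*=0$. Take $x^0=1$, $\lambda_0=1/8$ and $\sigma=1/40$.

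A step of size $1/8$ maps $x>0$ to $-5x/4$ and $x<0$ to $-x/4$. The ratio $\big(f(x^k)-f(x^{k+1})\big)/d_k$ equals $19/648$ in the first case and $71/200$ in the second, so the test is always passed. Yet $|x^k-x^*|$ increases at every second iteration. Hence Theorem~\ref{t1} cannot be obtained from ordinary Fej\'er monotonicity of a tail of the sequence. Nor does it follow from self-contractedness, which holds for convex objectives with small steps \cite{BD} and would also make the distance to the limit nonincreasing.
\end{example}

\begin{example}
The initial iterates do have to be discarded. Let $C=[-1,2]$ and $f(x)=x^4/4-2x^3/3+x^2/2$. Since $f'(x)=x(x-1)^2$, the function is quasiconvex, and $L=8$ is a Lipschitz constant of $f'$ on $C$. Take $x^0=-1/4$, $\lambda_0=6$, $\sigma=1/2$ and $\kappa=1/100$.

Then $x^1=2$ and the first test fails. All later tests are passed, because $\lambda_1=0.06\le(1-\sigma)/L$. For $k\ge1$ we have
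\[
x^{k+1}-1=(x^k-1)\big(1-0.06\,x^k(x^k-1)\big),
\]
so $x^k$ decreases to $1$, while $f(1)=1/12>1/20>f(x^0)$. The limit thus lies outside the set $U=\{x\in C: f(x)\le f(x^k)\ \forall k\ge0\}$, in which the proof in \cite{TH} places it. That proof is easily repaired by defining $U$ from a tail of the sequence.
\end{example}

\section{Conclusion}

The convergence theorem for Algorithm GDA follows from the projection inequality and the two estimates \eqref{e2} and \eqref{e3}. The first makes the step size eventually constant. The second, applied at a solution and then at a limit point, gives convergence of the whole sequence for quasiconvex and pseudoconvex objectives at once. It also gives the rate $O(1/k)$ for convex problems with constraints.

\end{document}
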